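# Star-Kernels and 1-Convex Sets in Quasidifferential Analysis

Claude

*Autonomous unpublished manuscript*

Zhang, Xia, Gao and Wang represented truncated versions of the sub- and super-derivative of a quasidifferentiable function as gauges of star-shaped sets, the star kernels. We show that the untruncated star kernels of every quasidifferentiable function on $\mathbf R^n$, $n\ge2$, are 1-convex: their complements are unions of lines. We then prove three converses. An even, nonnegative, positively homogeneous function that is $C^2$ away from the origin is a super-derivative if and only if it is the gauge of an open 1-convex star-shaped set. A symmetric open star-shaped set, with no smoothness assumed, is an increasing union of super-star kernels if and only if it is 1-convex. Among continuous pairs whose difference is $C^2$ away from the origin, the locally uniform limits of pairs of sub- and super-derivatives are characterized by a condition on planes. The converses rest on a construction of functions whose whole class of quasidifferentials is prescribed by a curvature bound.

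*Keywords:* Quasidifferentiable function, star-kernel, kernelled quasidifferential, 1-convex set, Baire category

*Mathematics Subject Classification:* 49J52, 52A30, 90C30

## 1. Introduction

A function $f$ is quasidifferentiable at $x\in\mathbf R^n$, in the sense of Demyanov and Rubinov [4], if its directional derivative exists and has the form

$$f'(x;\cdot)=\delta^*(\cdot\,|\,A)-\delta^*(\cdot\,|-B),\tag{1}$$

where $A,B$ are nonempty compact convex sets and $\delta^*$ denotes the support function. The pair $[A,B]$ is far from unique, so one looks for objects determined by the class $\mathcal Df(x)$ of all such pairs. Minimal pairs are unique up to translation in the plane, by Scholtes (1992) and Grzybowski (1994), but not in $\mathbf R^3$; see [13], [7].

Another approach, due to Xia (see [14]), uses the sub- and super-derivative

$$\underline f'(x;\cdot)=\inf_{[A,B]\in\mathcal Df(x)}\delta^*(\cdot\,|\,A+B),\qquad \overline f'(x;\cdot)=\inf_{[A,B]\in\mathcal Df(x)}\delta^*(\cdot\,|\,B-B),\tag{2}$$

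and the quasi-kernel $[\underline S,\overline S]$, where

$$\underline S=\bigcap_{[A,B]\in\mathcal Df(x)}(A+B),\qquad \overline S=\bigcap_{[A,B]\in\mathcal Df(x)}(B-B).\tag{3}$$

These sets are nonempty by Deng and Gao (1991) [5]. The function $f$ is called kernelled at $x$ if the functions (2) are the support functions of the sets (3).

Gao, Xia and Zhang (2001) [6] proved that the quasi-kernel is always a quasidifferential when $n=2$. Grzybowski and Urbański (2004) [8] showed that this fails for $n=3$. For positive results under additional hypotheses, see [15, Th. 2.3] and [10].

For arbitrary $f$ and $n$, Zhang, Xia, Gao and Wang (2002) proved an existence theorem for star kernels [15, Ths. 3.2 and 3.6]. They restrict the infima in (2) to pairs contained in a ball of radius $M$, and add support functions to make the results nonnegative. The functions so obtained are continuous gauges of star-shaped sets. This leaves open what remains of planar convexity when $n\ge3$, and which star-shaped sets can occur.

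We address both questions for the functions (2) themselves, with no bound $M$. Call $\{\overline f'(x;\cdot)<1\}$ the *super-star kernel*. For every $n\ge2$ we prove the following.

- Both star kernels are 1-convex: every point outside such a set lies on a line missing the set (Theorem 3.6). For $n=2$ this recovers the theorem of [6].
- Among symmetric open star-shaped sets whose gauge is $C^2$ away from the origin, the super-star kernels are exactly the 1-convex sets. Without smoothness, 1-convexity characterizes the increasing unions of super-star kernels (Theorem 5.2).
- A continuous pair whose difference is $C^2$ away from the origin is a locally uniform limit of pairs (2) exactly when it satisfies a condition on planes (Theorem 5.4).

The smoothness in the exact characterization cannot be weakened to Lipschitz continuity (Example 5.3). We do not obtain an exact description of all nonsmooth super-star kernels.

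In Sec. 2 we fix notation and prove a patching lemma. In Sec. 3 we establish 1-convexity. In Sec. 4 we construct functions with a prescribed class of quasidifferentials, and in Sec. 5 we derive the converses. Sec. 6 gives consequences for kernelled quasidifferentials when $n\ge3$.

## 2. Planar Curvature and Patching

Throughout, $n\ge2$. *Homogeneous* means positively homogeneous of degree one. For homogeneous functions, smoothness is understood away from the origin, and uniform convergence is understood on the unit sphere. A *plane* is a two-dimensional linear subspace, whereas lines are affine. We write $t^\pm=\max\{\pm t,0\}$ and $\check q(y)=q(-y)$.

For a homogeneous $h$, let $\mathcal Q(h)$ be the set of sublinear $q$ such that $q+h$ is sublinear. If $h=f'(x;\cdot)$, then $[A,B]\mapsto\delta^*(\cdot\,|-B)$ maps $\mathcal Df(x)$ bijectively onto $\mathcal Q(h)$. Hence

$$\overline f'(x;\cdot)=w:=\inf_{q\in\mathcal Q(h)}(q+\check q),\qquad \underline f'(x;\cdot)=w+h.\tag{4}$$

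Thus $w$ is even, nonnegative, homogeneous and upper semicontinuous. Every $h$ with $\mathcal Q(h)\ne\emptyset$ arises in this way, with $f=h$ and $x=0$.

Let $\mathcal F$ be the compact space of orthonormal pairs, called *frames*. A frame $(d,u)$ parametrizes the unit circle of its plane $E$ by
$$\gamma(\theta)=d\cos\theta+u\sin\theta .$$
For a continuous homogeneous $\phi$, let $\kappa_E\phi$ be the distribution $(\phi\circ\gamma)''+\phi\circ\gamma$ on this circle. If $\phi$ is $C^2$, its density is $D^2\phi(\gamma,\gamma')$, where $D^2\phi(y,e)=\langle\nabla^2\phi(y)e,e\rangle$.

We use two standard facts about planar convex sets [12]. First, $\phi$ is sublinear on $E$ if and only if $\kappa_E\phi$ is a nonnegative measure. Second, a finite nonnegative measure $\mu$ on the circle has this form if and only if $\int y\,d\mu(y)=0$. For sublinear $\phi$, integration by parts gives

$$\phi(d)+\phi(-d)=\int_{(0,\pi)}\sin\theta\;d\kappa_E\phi .\tag{5}$$

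Fix $h$ with $\mathcal Q(h)\neq\emptyset$ and a unit vector $d$. Write points as $z+td$ with $z\perp d$, and let $\Sigma$ be the unit sphere of $d^\perp$. For open $U\subset\Sigma$, put
$$W(U)=\{z+td\mid z\ne0,\ z/|z|\in U\}.$$
A homogeneous function $r$ on an open cone is *admissible* if $r$ and $r+h$ are locally convex there. Admissibility is preserved by finite maxima and by adding sublinear functions. The next proof patches by maxima, a device familiar from Richberg [11].

**Lemma 2.1.** *Let $c\in\mathbf R$. Suppose that for every $u\in\Sigma$ there are an open neighbourhood $U$, an admissible $r$ on $W(U)$, and constants $a,b,C$ such that $a+b<c$ and*

$$|r(z+td)-at^+-bt^-|\le C|z|\quad\text{on }W(U).\tag{6}$$

*Then $w(d)<c$.*

**Proof.** Choose finitely many such $U_j,r_j,a_j,b_j$ covering $\Sigma$, a common constant $C>0$, and compact sets $F_j\subset U_j$ that still cover $\Sigma$. Put $c_0=\max_j(a_j+b_j)<c$. After adding the sublinear function $b_jt+(c_0-a_j-b_j)t^+$ to $r_j$, we have $|r_j-c_0t^+|\le C|z|$.

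Take smooth functions $\psi_j:\Sigma\to[-3C,0]$, equal to $0$ on $F_j$ and to $-3C$ outside a compact set $F_j'\subset U_j$. Extend them homogeneously to $d^\perp$. Choose $K\ge C+\operatorname{Lip}h$ so large that every $\psi_j(z)+K|z|$ is sublinear. For $z\ne0$, define
$$q(z+td)=\max\{r_j(z+td)+\psi_j(z)+K|z|\;\mid\; z/|z|\in U_j\}.$$

An index with $z/|z|\in F_j$ contributes at least $c_0t^++(K-C)|z|$. An index with $z/|z|\notin F_j'$ contributes at most $c_0t^++(K-2C)|z|$, so it does not attain the maximum. Hence $q$ is locally the maximum of a fixed finite family of admissible functions, and is admissible off the axis $\mathbf Rd$. Moreover,
$$(K-C)|z|\le q(z+td)-c_0t^+\le(K+C)|z| .$$
Thus $q$ extends continuously by $q(td)=c_0t^+$. Both $\phi=q$ and $\phi=q+h$ then satisfy $\phi(z+td)\ge\phi(td)$.

Near a nonzero point of the axis, $z+td\mapsto\phi(td)$ is linear, so it is a local linear minorant of $\phi$, exact at that point. Therefore $\phi$ is convex on every line that avoids the origin. By continuity it is convex everywhere. So $q\in\mathcal Q(h)$, and $w(d)\le q(d)+q(-d)=c_0$. □

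## 3. Star Kernels

A set $\Omega$ containing $0$ is *star-shaped* if $\lambda\Omega\subset\Omega$ for $0\le\lambda\le1$. Unlike [15], we do not require a continuous gauge; Example 6.1 shows why. The open star-shaped sets are exactly the sets $\{\phi<1\}$ with $\phi$ finite, nonnegative, homogeneous and upper semicontinuous. The function $\phi$ is then the gauge.

**Definition 3.1.** A set $\Omega$ is *1-convex* if every point outside $\Omega$ lies on a line disjoint from $\Omega$.

For the terminology see [3]. Equivalently, $\Omega$ equals its $(n-1)$-th visual hull in the sense of Meisters and Ulam; see [9].

**Lemma 3.2.** *Let $\phi\ge0$ be homogeneous. Then $\{\phi<1\}$ is 1-convex if and only if, for every $d$, there are a plane $E\ni d$ and a sublinear $s$ on $E$ such that $s\le\phi$ on $E$ and $s(d)=\phi(d)$.*

**Proof.** Suppose that $\phi(d)\ge1$ and that such an $s$ is given. Take a linear $\ell\le s$ on $E$ with $\ell(d)=s(d)$. The line $\{y\in E\mid\ell(y)=\phi(d)\}$ contains $d$ and misses $\{\phi<1\}$.

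Conversely, if $\phi(d)=0$, take $s=0$. Otherwise normalize so that $\phi(d)=1$, and take a line through $d$ on which $\phi\ge1$. It spans a plane $E$. The linear function $s$ on $E$ that equals $1$ on this line satisfies $s\le\phi$, by homogeneity and nonnegativity of $\phi$. □

**Definition 3.3.** Let $h,g$ be homogeneous. For a plane $E$, let $\mathcal R_E(h,g)$ be the set of sublinear functions $r$ on $E$ such that, on $E$, $r+h$ is sublinear and $r+\check r\le g$. We say that $(h,g)$ satisfies the *plane condition* if

- (P1) $\mathcal R_E(h,g)\ne\emptyset$ for every plane $E$;
- (P2) for every $d$ there are $E\ni d$ and $r\in\mathcal R_E(h,g)$ with $r(d)+r(-d)=g(d)$.

Now let $h=f'(x;\cdot)$ with $f$ quasidifferentiable at $x$. Let $\nu_E$ be the greatest lower bound of $\{\kappa_Eq\mid q\in\mathcal Q(h)\}$ in the lattice of finite signed measures. Since $0$ and $-\kappa_Eh$ are lower bounds,

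$$\nu_E\ge0,\qquad \nu_E+\kappa_Eh\ge0.\tag{7}$$

**Lemma 3.4.** *For every unit vector $d$ there is a frame $(d,u)$ whose plane $E$ satisfies $\int_{(0,\pi)}\sin\theta\,d\nu_E=w(d)$.*

**Proof.** By (5), the integral never exceeds $w(d)$. Suppose that it is smaller for every $u$. We verify the hypothesis of Lemma 2.1 with $c=w(d)$, which gives a contradiction.

Fix $u$. The substitution $t=\cot\theta$ carries the measure $\sin\theta\,d\kappa_Eq$ on $(0,\pi)$ to the second derivative $\mu_q$ of the convex function $t\mapsto q(u+td)$. The measure $\nu_E$ is the limit in total variation of the decreasing net of finite infima. So there is a finite $F\subset\mathcal Q(h)$ such that $\bigwedge_{q\in F}\mu_q$ has mass less than $w(d)$.

This mass equals $\sum_{q\in F}\mu_q(A_q)$ for a Borel partition $(A_q)$ of $\mathbf R$. Approximate the partition, in the measure $\sum_F\mu_q$, by finite unions of intervals whose endpoints are not atoms. We obtain points $-\infty=t_0<t_1<\dots<t_k<t_{k+1}=\infty$ and functions $q_0,\dots,q_k\in F$ such that
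$$\sum_{i=0}^k\mu_{q_i}((t_i,t_{i+1}))+k\eta<w(d)\tag{8}$$
for some $\eta>0$. All the functions $\phi_i(t)=q_i(u+td)$ are differentiable at $t_1,\dots,t_k$.

Adding a linear function preserves $\mathcal Q(h)$ and does not change $\mu_q$. We can therefore arrange successively that
$$\phi_i(t_i)=\phi_{i-1}(t_i),\qquad \phi_i'(t_i)=\phi_{i-1}'(t_i)+\eta\qquad(1\le i\le k).$$
The left side of (8) then equals $\phi_k'(\infty)-\phi_0'(-\infty)=q_k(d)+q_0(-d)$.

For small $\delta>0$ the intervals $[t_i-\delta,t_i+\delta]$ are disjoint, $\phi_{i-1}>\phi_i$ at $t_i-\delta$, and $\phi_i>\phi_{i-1}$ at $t_i+\delta$. These strict inequalities persist when $u$ is replaced by any $u'$ in a small neighbourhood $U$. At the point $u'+td$, define
$$r=\begin{cases}\max\{q_{i-1},q_i\}&\text{if }|t-t_i|\le\delta,\\ q_i&\text{if }t_i+\delta<t<t_{i+1}-\delta,\end{cases}$$
and extend $r$ homogeneously to $W(U)$.

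Locally, $r$ is one of the $q_i$ or a maximum of two of them, so it is admissible. It equals $q_k$ when $t/|z|$ is large and $q_0$ when $-t/|z|$ is large. Since the $q_i$ are Lipschitz, (6) holds with $a=q_k(d)$ and $b=q_0(-d)$. By (8), $a+b<w(d)$. □

**Theorem 3.5.** *If $f$ is quasidifferentiable at $x$, then $(f'(x;\cdot),\overline f'(x;\cdot))$ satisfies the plane condition.*

**Proof.** We balance $\nu_E$ by one atom, as in the description of planar minimal pairs by Bauer [1]. Choose $\alpha\ge0$ and a unit vector $y_0\in E$ with $\int y\,d\nu_E+\alpha y_0=0$. There is a sublinear $r$ on $E$ with $\kappa_Er=\nu_E+\alpha\delta_{y_0}$. By (7), $r+h$ is sublinear on $E$.

For a unit vector $y\in E$, one of the two open half-circles from $y$ to $-y$ avoids $y_0$. Applying (5) on it gives $r(y)+r(-y)\le q(y)+q(-y)$ for every $q\in\mathcal Q(h)$. Thus $r\in\mathcal R_E(h,w)$, which proves (P1).

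For the plane supplied by Lemma 3.4, (5) also gives $r(d)+r(-d)\ge w(d)$. This proves (P2). □

**Theorem 3.6.** *Let $f$ be quasidifferentiable at $x$, and let $\phi$ be $\underline f'(x;\cdot)$ or $\overline f'(x;\cdot)$. If $\sigma$ is sublinear and $\phi+\sigma\ge0$, then $\phi+\sigma$ is the gauge of the open, star-shaped and 1-convex set $\{\phi+\sigma<1\}$.*

**Proof.** By (4), $\phi+\sigma$ is homogeneous and upper semicontinuous. Given $d$, take $E$ and $r$ from (P2). The functions $r+\check r$ and $(r+h)+\check r$ are sublinear minorants on $E$ of $w$ and $w+h$ respectively, and both are exact at $d$. Add $\sigma$ and apply Lemma 3.2. □

One may take $\sigma=0$ for $\overline f'$, and $\sigma=-\langle v,\cdot\rangle$ with $v\in\underline S$ for $\underline f'$. If $\sigma$ is the support function used in [15, Def. 3.1], the set in Theorem 3.6 is the union over $M$ of the interiors of the corresponding star kernels of [15].

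When $n=2$ there is only one plane. The proof then shows that $w$ and $w+h$ are sublinear, so $f$ is kernelled.

## 4. Prescribed Classes of Quasidifferentials

A *weight* is a bounded Borel function $\rho:\mathcal F\to[0,\infty)$ with $\rho(y,-e)=\rho(y,e)$. It induces the measure $\rho_E=\rho(\gamma,\gamma')\,d\theta$ on the unit circle of each plane $E$. For a frame $(d,u)$, put
$$I(\rho;d,u)=\int_0^\pi\rho(\gamma(\theta),\gamma'(\theta))\sin\theta\,d\theta .$$

Fix a lower semicontinuous weight $\rho$. We use the Baire category method for differential inclusions; see [2]. Let $X_0$ be the set of homogeneous $C^2$ functions $h$ with $D^2h+\rho>0$ on $\mathcal F$, and let $X$ be its uniform closure. Every $h\in X$ satisfies $\kappa_Eh\ge-\rho_E$, so $\kappa_Eh$ is a measure. The mass of its negative part is
$$m_E(h)=\sup\Big\{-\int_0^{2\pi}h(\gamma)(\varphi''+\varphi)\,d\theta\;\Big|\;\varphi\text{ smooth and $2\pi$-periodic},\ 0\le\varphi\le1\Big\}.$$
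Hence $m_E$ is lower semicontinuous on $X$. It is at most the mass $\|\rho_E\|$ of $\rho_E$.

**Lemma 4.1.** *Let $h\in X_0$, let $E$ be a plane and let $\varepsilon>0$. There are functions $h_N$ converging uniformly to $h$ such that, for large $N$,*
$$h_N\in X_0,\qquad m_E(h_N)>\|\rho_E\|-(2+\sup\rho)\varepsilon .$$

**Proof.** We add a rapid oscillation along $E$, together with a small convex term that compensates for it in all directions transversal to $E$.

The function $(D^2h+\rho)(\gamma,\gamma')$ is positive, bounded and lower semicontinuous. Choose a smooth $2\pi$-periodic $\beta$ with

$$0\le\beta<(D^2h+\rho)(\gamma,\gamma'),\qquad \int_0^{2\pi}\big[(D^2h+\rho)(\gamma,\gamma')-\beta\big]\,d\theta<\varepsilon.\tag{9}$$

Choose a smooth $2\pi$-periodic $\chi$ such that $\chi''\ge-1$, with equality outside a set of measure at most $\varepsilon$ in each period. Choose a smooth $\zeta:E^\perp\to[0,1]$, supported in the unit ball, with $\zeta(0)=1$.

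Write $y=v+\xi$ with $v=|v|\gamma(\theta)\in E$ and $\xi\in E^\perp$. For positive integers $N$, let $h_N=h+T_N+R_N$, where
$$T_N(y)=N^{-2}|v|\,\beta(\theta)\,\chi(N\theta)\,\zeta(N\xi/|v|),\qquad R_N(y)=N^{-1/2}\big(N^{-2}|v|^2+|\xi|^2\big)^{1/2},$$
and $T_N=0$ for $v=0$. Both functions are smooth and homogeneous, and tend uniformly to zero. The function $R_N$ is convex.

Put $\Phi=(\theta,\xi/|v|)$ and $G(s,\eta)=\chi(s)\zeta(\eta)$. Uniformly over frames with $y\in\operatorname{supp}T_N$,

$$D^2T_N(y,e)=|v|\,\beta(\theta)\,\big\langle\nabla^2G(N\Phi(y))\,\Phi'(y)e,\ \Phi'(y)e\big\rangle+O(1/N).\tag{10}$$

In particular, $D^2T_N$ is bounded on $\mathcal F$ independently of $N$.

Next let $\Lambda y=v/N+\xi$, and write $e=v'+\xi'$ with $v'\in E$ and $\xi'\in E^\perp$. Then
$$D^2R_N(y,e)=N^{-1/2}\,|\Lambda y\wedge\Lambda e|^2/|\Lambda y|^3 .$$
The component of $\Lambda y\wedge\Lambda e$ in $E\wedge E^\perp$ is $(v\wedge\xi'+\xi\wedge v')/N$. For a unit vector $y\in\operatorname{supp}T_N$ we have $|\xi|\le1/N$, $|v|\ge1/2$ and $|\Lambda y|\le\sqrt2/N$. For such $y$, therefore,

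$$D^2R_N(y,e)\ge\tfrac13N^{1/2}\big[(|\xi'|/2-1/N)^+\big]^2.\tag{11}$$

Suppose that, for infinitely many $N$, there is a frame $(y_N,e_N)$ at which $D^2h_N+\rho\le0$. At that frame $0\le D^2R_N<-D^2T_N$. Thus $y_N\in\operatorname{supp}T_N$ and $D^2R_N(y_N,e_N)$ is bounded. By (11), the $E^\perp$-component of $e_N$ tends to zero, as does that of $y_N$.

Along a subsequence, $(y_N,e_N)\to(y,e)=(\gamma(\theta),\pm\gamma'(\theta))$, and $\Phi'(y_N)e_N\to(\pm1,0)$. Since $\chi''\zeta\ge-1$, (10) gives $\liminf D^2T_N(y_N,e_N)\ge-\beta(\theta)$. Lower semicontinuity of $\rho$ now yields
$$0\ge D^2h(y,e)+\rho(y,e)-\beta(\theta),$$
contradicting (9). Hence $h_N\in X_0$ for large $N$.

Finally, $\kappa_Eh_N$ has density $D^2h(\gamma,\gamma')+\beta(\theta)\chi''(N\theta)+O(1/N)$. Integrate its negative over the set where $\chi''(N\theta)=-1$. The complement of this set has measure at most $\varepsilon$, so (9) gives
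$$m_E(h_N)\ge\|\rho_E\|-\varepsilon\sup\rho-\varepsilon-O(1/N).\qquad\square$$

**Theorem 4.2.** *Let $\rho$ be a lower semicontinuous weight, and let $h_0$ be homogeneous and $C^2$ with $D^2h_0\ge-\rho$. In every uniform neighbourhood of $h_0$ there is a difference of sublinear functions $h$ such that*

$$\mathcal Q(h)=\{q\text{ sublinear}\mid \kappa_Eq\ge\rho_E\text{ for every plane }E\}.\tag{12}$$

*Its super-derivative $w$ satisfies, for every upper semicontinuous weight $\rho^*\ge\rho$ and every unit vector $d$,*

$$\sup_uI(\rho;d,u)\le w(d)\le\sup_uI(\rho^*;d,u),\tag{13}$$

*where $u$ ranges over the unit vectors orthogonal to $d$.*

**Proof.** We have $h_0\in X$, since $h_0+\varepsilon|\cdot|\in X_0$ for all $\varepsilon>0$. Take a dense sequence of planes $E_i$. The sets $\{h\in X\mid m_{E_i}(h)>\|\rho_{E_i}\|-1/j\}$ are open, and they are dense by Lemma 4.1. By Baire's theorem their intersection contains functions $h$ arbitrarily close to $h_0$. For such an $h$,
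$$(\kappa_{E_i}h)^-=\rho_{E_i}\quad\text{for all }i .$$

If $\kappa_Eq\ge\rho_E$ for every $E$, then $q+h$ is sublinear on every plane, so $q\in\mathcal Q(h)$. In particular $(\sup\rho)|\cdot|\in\mathcal Q(h)$.

Conversely, if $q\in\mathcal Q(h)$, then $\kappa_{E_i}q\ge(\kappa_{E_i}h)^-=\rho_{E_i}$. Approximate any parametrized great circle $\gamma$ by circles $\gamma_k$ lying in planes of the sequence. For smooth periodic $\varphi\ge0$, Fatou's lemma gives
$$\int q(\gamma)(\varphi''+\varphi)\,d\theta\ \ge\ \liminf_k\int\rho(\gamma_k,\gamma_k')\,\varphi\,d\theta\ \ge\ \int\rho(\gamma,\gamma')\,\varphi\,d\theta .$$
This proves (12). The first inequality in (13) follows from (12) and (5).

For the second inequality, let $c>\sup_uI(\rho^*;d,u)$, fix $u$, and let $E$ be the plane of $(d,u)$. By upper semicontinuity there is a smooth function $k$ on $\mathbf R$ such that
$$k>\rho^*(\gamma,\gamma')\ \text{ on }[0,\pi],\qquad \int_0^\pi k\sin\theta\,d\theta<c .$$
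Solve $a''+a=k$. Then $a(0)+a(\pi)<c$. In the coordinates of Lemma 4.1, define
$$r(v+\xi)=|v|\,a(\theta)+K|\xi|^2/|v|$$
on a conical neighbourhood of the half-circle $\gamma([0,\pi])$.

At a frame with $y=\gamma(\theta)$ and $e=\alpha\gamma'(\theta)+\xi'$, we have $D^2r=k(\theta)\alpha^2+2K|\xi'|^2$. By compactness and upper semicontinuity, there is $\delta>0$ such that $k(\theta)\alpha^2>\rho^*(y,e)$ whenever $0\le\theta\le\pi$ and $|\xi'|<\delta$. For large $K$, therefore, $D^2r>\rho^*$ at all frames whose first vector lies on the half-circle. The same then holds on a neighbourhood of the half-circle.

For small $U\ni u$, the wedge $W(U)$ lies in the cone over a compact part of that neighbourhood. Since $\kappa_{E'}h\ge-\rho_{E'}$ for all planes $E'$, the function $r$ is admissible on $W(U)$. Its gradient is bounded there, so (6) holds with the constants $a(0)$ and $a(\pi)$. Lemma 2.1 gives $w(d)<c$. □

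The choice $h_0=0$ is always allowed. For a continuous weight, (13) becomes $w(d)=\max_uI(\rho;d,u)$, and $w$ is continuous.

## 5. Characterization of Star Kernels

For a nonnegative homogeneous $g$ and a plane $E$, let $g_E$ be the greatest sublinear minorant of $g|_E$. Put
$$g^\flat(d)=\sup_{E\ni d}g_E(d).$$
The operation $\flat$ is monotone and $g^\flat\le g$. By Lemma 3.2, $g^\flat=g$ when $\{g<1\}$ is 1-convex.

**Lemma 5.1.** *If $g\ge0$ is even, homogeneous and $C^2$, then $g^\flat$ is the super-derivative of a quasidifferentiable function.*

**Proof.** Let $\Gamma$ be the closed set of frames $(y,e)$ such that $\ell_y:=\langle\nabla g(y),\cdot\rangle\le g$ on the plane $E$ of the frame. Equivalently, $g_E(y)=g(y)$. We have $D^2g\ge0$ on $\Gamma$. Therefore
$$\rho=\tfrac12D^2g\cdot\mathbf 1_{\operatorname{int}\Gamma},\qquad \rho^*=\tfrac12D^2g\cdot\mathbf 1_\Gamma$$
are lower and upper semicontinuous weights, respectively. We claim that

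$$\rho_E=\rho^*_E=\tfrac12\kappa_Eg_E\quad\text{for every }E.\tag{14}$$

The function $g_E$ is locally linear where $g_E<g$. Indeed, its linear interpolant on a sufficiently short arc there is still a minorant of $g|_E$, and so equals $g_E$ on that arc. At nonzero contact points, $g_E$ is differentiable and has the same derivative as $g|_E$.

Restrict $g_E$ and $g$ to a line in $E$ avoiding the origin, obtaining functions $\phi\le\psi$. For $s<t$, the increment $\phi'(t)-\phi'(s)$ is zero if $[s,t]$ contains no contact point. Otherwise it equals $\psi'(t')-\psi'(s')$, where $s'$ and $t'$ are the first and last contact points in $[s,t]$. Thus $\phi'$ is locally Lipschitz. Almost everywhere, $\phi''=\psi''$ on the contact set and $\phi''=0$ off it. This proves the second equality in (14).

For the first equality, consider a frame $(y,e)\in\Gamma$ of $E$ with $D^2g(y,e)>0$. On the unit circle of $E$, the function $g-\ell_y\ge0$ has a nondegenerate zero at $y$. There are three cases.

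- It has no other zero. The same then holds for all nearby frames, so $(y,e)\in\operatorname{int}\Gamma$.
- It has a zero $y'\ne\pm y$. Then $g_E=\ell_y$ on the shorter arc from $y$ to $y'$. Hence $y$ is an endpoint of a component of $\{g_E<g\}$ on the circle.
- It vanishes at $-y$. Evenness gives $g(y)=0$, so $\ell_y=0$ and $y$ is an isolated zero of $g$ on the circle.

The last two cases concern only countably many $y$ on the circle. This proves (14).

Since $g_E$ is even, (5) and (14) give $I(\rho;d,u)=I(\rho^*;d,u)=g_E(d)$ for every frame $(d,u)$ of $E$. Theorem 4.2 now gives $w=g^\flat$. □

**Theorem 5.2.** *Let $\Omega\subset\mathbf R^n$ be open and star-shaped, with $\Omega=-\Omega$, and let $g$ be its gauge.*

(a) *Suppose that $g$ is $C^2$ away from the origin. Then $g=\overline f'(x;\cdot)$ for some $f$ quasidifferentiable at $x$ if and only if $\Omega$ is 1-convex.*

(b) *In general, $\Omega$ is the union of an increasing sequence of super-star kernels if and only if it is 1-convex.*

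**Proof.** In (a), necessity is Theorem 3.6. Sufficiency is Lemma 5.1, because $g^\flat=g$.

For (b), let $\Omega$ be the increasing union of super-star kernels $\Omega_k$, and let $d\notin\Omega$. By Theorem 3.6 there are lines through $d$ missing $\Omega_k$. A limit of a subsequence of these lines misses each open set $\Omega_j$, and hence misses $\Omega$.

Conversely, suppose that $\Omega$ is 1-convex. The gauge $g$ is bounded and upper semicontinuous on the sphere. So it is the pointwise limit of a decreasing sequence of smooth even homogeneous functions $g_k$. Then $g=g^\flat\le g_k^\flat\le g_k$. The sets $\{g_k^\flat<1\}$ therefore increase to $\Omega$, and they are super-star kernels by Lemma 5.1. □

**Example 5.3.** Let $n\ge3$ and $g(y)=\min\{|y_1|,|y_2|\}$. The set $\{g<1\}$ is invariant along the third coordinate axis, so it is 1-convex. Nevertheless, $g$ is not a super-derivative.

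Suppose that $w=g$. Let $E$ be a plane on which $y\mapsto(y_1,y_2)$ is injective, and take $r\in\mathcal R_E(h,w)$ by Theorem 3.5. The seminorm $r+\check r\le g$ vanishes in two independent directions. Thus $r$ is linear and $h|_E$ is sublinear. Such planes are dense, so $h$ is sublinear. Then $0\in\mathcal Q(h)$ and $w=0$, a contradiction.

The next theorem treats the sub- and super-derivative together.

**Theorem 5.4.** *Let $g$ be continuous, even and homogeneous, and let $h_0$ be homogeneous and $C^2$. Then $(g+h_0,g)$ is a uniform limit of pairs $(\underline f_k'(x;\cdot),\overline f_k'(x;\cdot))$, with $f_k$ quasidifferentiable at $x$, if and only if $(h_0,g)$ satisfies the plane condition.*

**Proof.** We begin with a compactness observation. Suppose that $h_k\to h_0$ and $g_k\to g$ uniformly, that $E_k\to E$, and that $r_k\in\mathcal R_{E_k}(h_k,g_k)$. After subtracting linear minorants we have $0\le r_k\le g_k$. The compositions of the $r_k$ with the orthogonal projections onto $E_k$ are sublinear and uniformly bounded on the sphere. A subsequence converges uniformly, and the restriction of its limit to $E$ belongs to $\mathcal R_E(h_0,g)$. Together with Theorem 3.5, this proves necessity.

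Assume now the plane condition. We first show that $\mathcal R_E(h_0,g)$ has an element for which $r+\check r$ is pointwise greatest. For a measure $\mu$ on the circle of $E$, put
$$V\mu(z)=\tfrac12\int|\det(z,y)|\,d\mu(y),\qquad z\in E .$$
By (5), $r+\check r=V\kappa_Er$. Let $\mu_0=(\kappa_Eh_0)^-$ and $m=\int y\,d\mu_0$. The elements of $\mathcal R_E(h_0,g)$ are exactly the solutions of $\kappa_Er=\mu_0+\mu$, where

$$\mu\ge0,\qquad \int y\,d\mu=-m,\qquad V\mu\le g-V\mu_0.\tag{15}$$

By (P1), such a $\mu$ exists. Let $p$ be the greatest sublinear minorant of $g-V\mu_0$ on $E$. It is even, and $p\ge V\mu\ge\frac12|\det(\cdot,m)|$ for every $\mu$ in (15).

The even measure $\tau=\frac12\kappa_Ep$ satisfies $V\tau=p$. Hence $\int|\det(z,y)|\,d\tau(y)\ge|\det(z,m)|$ for all $z\in E$. By separation, $-m$ belongs to the compact convex set
$$\Big\{\int\lambda(y)\,y\,d\tau(y)\;\Big|\;\lambda\text{ Borel},\ |\lambda|\le1\Big\}.$$
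The corresponding $\lambda$ can be taken odd, since its even part contributes zero. Then $\mu=(1+\lambda)\tau$ satisfies (15), and $V\mu=p$.

So the greatest $r+\check r$ exists. Denote it by $s_E$. The compactness observation shows that $s_E(d)$ is upper semicontinuous in $(E,d)$. By (P2), $\max_{E\ni d}s_E(d)=g(d)$.

Fix $\varepsilon>0$ and a plane $E_0$, and take an $r$ attaining $s_{E_0}$. Convolve $\kappa_{E_0}r$ with a sufficiently narrow smooth probability kernel on the circle, and add $\varepsilon$ to the density. Extend the result continuously to a function $k$ on the sphere. Since $(D^2h_0)^-$ and $s_{E_0}$ are continuous on the circle, all frames $(d,u)$ of $E=E_0$ satisfy

$$k(d)>(D^2h_0(d,u))^-,\qquad s_E(d)<\int_0^\pi k(\gamma(\theta))\sin\theta\,d\theta<g(d)+3\varepsilon.\tag{16}$$

By semicontinuity and compactness, (16) also holds for all frames of all planes $E$ near $E_0$.

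Cover the space of planes by finitely many such neighbourhoods, with functions $k_j$. Take a subordinate continuous partition of unity $(\lambda_j)$, and set $\rho(y,e)=\sum_j\lambda_j(E)k_j(y)$, where $E$ is the plane of $(y,e)$. This is a continuous weight with $D^2h_0>-\rho$ and
$$s_E(d)<I(\rho;d,u)<g(d)+3\varepsilon .$$
Theorem 4.2 gives an $h$ such that $|h-h_0|\le\varepsilon$ and $g\le w\le g+3\varepsilon$ on the sphere. By (4), this proves sufficiency. □

No convexity need remain in a hyperplane section of a super-star kernel.

**Corollary 5.5.** *Let $H$ be a linear hyperplane in $\mathbf R^n$. Every continuous, even, nonnegative homogeneous function $g_0$ on $H$ is the restriction of a continuous super-derivative on $\mathbf R^n$.*

**Proof.** Let $a$ be a unit normal of $H$, and put
$$\rho(y,e)=\tfrac12\,g_0\big(\langle e,a\rangle y-\langle y,a\rangle e\big).$$
This continuous weight depends only on the plane of $(y,e)$. For a unit vector $d\in H$ we get $I(\rho;d,u)=|\langle u,a\rangle|\,g_0(d)$, whose maximum over $u$ is $g_0(d)$. Apply Theorem 4.2. □

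## 6. On Kernelled Quasidifferentials

The sets $\underline S$ and $\overline S$ consist of the linear minorants of $w+h$ and $w$, respectively. Thus $f$ is kernelled if and only if $w\in\mathcal Q(h)$.

In this section $n\ge3$. Fix a unit vector $a$ and put $\tau(y,e)=\langle y,a\rangle^2+\langle e,a\rangle^2$. This quantity depends only on the plane of the frame.

**Example 6.1.** Apply Theorem 4.2 with $\rho=\frac12\mathbf 1_{\{\tau<1/4\}}$ and $\rho^*=\frac12\mathbf 1_{\{\tau\le1/4\}}$. Since $n\ge3$, we have $\min_u\tau(d,u)=\langle d,a\rangle^2$. So, for unit vectors $d$,
$$w(d)=1\ \text{ if }|\langle d,a\rangle|<\tfrac12,\qquad w(d)=0\ \text{ if }|\langle d,a\rangle|>\tfrac12 .$$
Both functions in (2) are discontinuous. Hence the continuity in [15, Th. 3.2] does not survive the removal of the bound $M$.

If one quasidifferential attains the intersections in (3), then $f$ is kernelled. Our last result shows that this condition is not necessary. It also shows that the quasi-kernel can fail to be a quasidifferential even when the super-derivative is the Euclidean norm.

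**Proposition 6.2.** *For $n\ge3$ there are functions $f_1,f_2$, quasidifferentiable at $0$ and both with super-derivative $|\cdot|$, such that:*

(a) *$f_1$ is kernelled at $0$, but no $[A,B]\in\mathcal Df_1(0)$ satisfies $A+B=\underline S$ or $B-B=\overline S$;*

(b) *the quasi-kernel of $f_2$ at $0$ is not a quasidifferential.*

**Proof.** Take a frame $(y_0,e_0)$ in $a^\perp$. Choose a continuous $\beta:\mathcal F\to[0,1]$, even in each variable, with $\beta(y_0,e_0)=1$. Require that $\beta(y,e)=0$ unless $\tau(y,e)<1/2$ and $y$ is within angle $1/16$ of $\pm y_0$. For $j=1,2$, let $f_j$ be the function $h$ given by Theorem 4.2 for the weight
$$\rho_j=\max\{\tau/2,\ j\beta\}.$$

On planes with $\tau<1/2$ we have $I(\rho_j;d,u)\le\tau+j/4\le1$. On all other planes $I(\rho_j;d,u)=\tau\le1$, with equality if the plane contains $a$. Hence $w=|\cdot|$, the set $\overline S$ is the unit ball, and $\kappa_Ew$ has density $1$.

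Since $\rho_1\le1$, (12) gives $w\in\mathcal Q(f_1)$, so $f_1$ is kernelled. By (4), either equality in (a) would give a $q\in\mathcal Q(f_1)$ with $q+\check q=w$. As $\rho_1$ is continuous and even, (12) would then imply $2\rho_1\le1$. This contradicts $\rho_1(y_0,e_0)=1$.

Finally, $\rho_2(y_0,e_0)=2$, so (12) gives $\delta^*(\cdot\,|-\overline S)=|\cdot|\notin\mathcal Q(f_2)$. This proves (b). □
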